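\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\Rent}{R_{\rm ent}}

\begin{document}

\title{When Signal Classification Is Optimal for the Compression of
Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classification coder sends a label for each sample and then encodes
each class as if it were Gaussian. This paper compares such coders with
the rate-distortion bound, under squared error and without a high rate
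assumption, for independent samples from a mixture of $J$ Gaussian
sources. Suppose first that the samples are scalar, and that the labels
are random and are charged their mutual information. We prove that $J$
classes attain the bound exactly, unless the water level lies strictly
between two class variances. In particular, $J$ classes are optimal at
every rate if the variances are equal. In the exceptional range no
finite number of classes attains the bound, but
$O(J\ln^9(J/\epsilon))$ classes come within $\epsilon$, uniformly over
all means, variances and weights. For vector samples there is no
dimension-free result of this kind. We construct mixtures of
$J=2,4,8,\ldots$ Gaussians in dimension $d$ on which every coder with at
most $e^{cd}$ classes loses $c\ln J$ at some distortion, where $c>0$ is
an absolute constant. With entropy-coded labels and $d$ polynomial in
$J$, this loss persists for any number of classes. The known upper bound
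$\ln J$ therefore has the right order.
\end{abstract}

\section{Introduction}

A common way to compress a signal with changing statistics is to sort
its samples into classes and to give each class its own Gaussian coder.
The resulting improvement is called the classification gain
\cite{joshi97}. Ma \cite{ma08} turned this around, and proposed to
classify a mixture of $J$ Gaussian sources by maximizing the gain over
fractional memberships, followed by random rounding. Behind the method
is the principle that a good classification is an optimal model for
compression. The gain in \cite{ma08} is derived at high rate, and it
compares the coder only with a single Gaussian coder.

In this paper, we test the principle against all coders and at all
rates. That is, we ask when a classification coder attains the
rate-distortion function $R(D)$ of the mixture, and how many classes it
needs. The difficulty is that $R(D)$ has no general formula once the
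Shannon lower bound ceases to be tight.

In the data compression literature, Weidmann and Vetterli
\cite{weidmann12} bounded $R(D)$ for Gaussian mixtures by classifying
magnitudes. Park, Park, Park and Lee \cite{park26} analyzed the coder
that sends the true label, which loses at most $\ln J$. Wang and
G\"und\"uz \cite{wang26} drew the label from its posterior distribution,
and proved that this is exactly optimal as long as the distortion per
coordinate does not exceed any eigenvalue of any class covariance. This
is the closest earlier work. Beyond that threshold, a theorem of Rose
\cite{rose94} says that the optimal reproduction of a scalar source is
discrete, but it does not count the reproduction points.

In the statistics literature, the same variational problem appears as
nonparametric maximum likelihood. Supports of such optimizers have been
bounded by counting zeros \cite{dytso20,polyanskiy20}. Those bounds grow
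with the range of the data, while ours depends only on $J$.

\emph{Our contribution:} We prove three results for squared error. The
first two concern scalar samples and random labels that are charged
their mutual information.
\begin{itemize}
\item If the water level is not strictly between two class variances,
then $J$ classes attain $R(D)$. Otherwise no finite number of classes
does (Theorem~\ref{thm:exact}). The high rate half of the first
statement is due to \cite{wang26}. The low rate half gives, for example,
the whole rate-distortion function of a symmetric two-class signal.
\item At every rate, $O(J\ln^9(J/\epsilon))$ classes come within
$\epsilon$ of $R(D)$. The bound does not depend on the parameters of the
mixture (Theorem~\ref{thm:approx}).
\item For vector samples, even a two-class signal can require a number
of coder classes exponential in the dimension. With entropy-coded labels
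and unrestricted dimension, the worst-case loss has exact order $\ln J$,
however many classes are used (Theorem~\ref{thm:vector}).
\end{itemize}

\emph{Organization of the paper:} Sections~\ref{sec:model}
and~\ref{sec:gain} define the signals and the coders.
Section~\ref{sec:alg} describes the algorithm, and
Section~\ref{sec:analysis} contains the three theorems with their
proofs. Examples follow in Section~\ref{sec:examples}, and open
questions in Section~\ref{sec:conclusion}.

\section{Signal Model}\label{sec:model}

The samples $x_1,\ldots,x_N$ are independent copies of a vector
$X\in\RR^d$ with density
\begin{align}
p=\sum_{i=1}^J p_iP_i,\qquad p_i>0,
\end{align}
where each $P_i$ is a nonsingular Gaussian density. For $d=1$, the
classes have means $\mu_i$ and variances $\sigma_i^2$, and the extreme
variances are $\sigma_{\min}^2$ and $\sigma_{\max}^2$. Rates are in
nats. The density of $N(0,\theta I)$ is $\phi_\theta$, and
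$\phi=\phi_1$. The letters $c,C$ denote positive absolute constants
unless stated otherwise.

Let $R(D)=\inf\{I(X;Y):\E|X-Y|^2\le D\}$ and $D_{\max}=\E|X-\E X|^2$.
The function $R$ is convex, and strictly decreasing on $(0,D_{\max})$.

\begin{definition}
A number $\theta>0$ is a \emph{water level} of $D\in(0,D_{\max})$ if
$R$ has a supporting line of slope $-1/(2\theta)$ at $D$. The
\emph{cost} at level $\theta$ of a rate $r$ and a distortion $D$ is
$r+D/(2\theta)+\frac d2\ln(2\pi\theta)$. The smallest cost of a pair
$(R(D),D)$ is denoted by $L_\theta$.
\end{definition}

We use the following standard facts.

\begin{lemma}[\cite{berger71,csiszar74,rose94}]\label{lem:kkt}
For any source with finite second moment, $R(D)$ is attained, and
\begin{align}\label{eq:var}
L_\theta=\min_\nu\E[-\ln(\nu*\phi_\theta)(X)],
\end{align}
where $\nu$ ranges over probability measures. Suppose that the source
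has density $p$. For any minimizer $\nu$, put
\begin{align}
f=\nu*\phi_\theta,\qquad M=p/f,\qquad m=M*\phi_\theta .
\end{align}
Then
\begin{align}\label{eq:kkt}
m\le1\mbox{ everywhere},\qquad m=1\mbox{ on the support of }\nu .
\end{align}
If $\theta$ is a water level of $D$ and $Y$ attains $R(D)$, then
$\E|X-Y|^2=D$, the law $\nu$ of $Y$ is a minimizer, and the density of
$X$ given $Y=y$ is $\phi_\theta(x-y)M(x)$.
\end{lemma}

The function $m$ is real analytic, because it is a Gaussian times an
everywhere finite Laplace transform. For $d=1$, the conditions $m'=0$
and $m''\le0$ on the support of $\nu$ give
\begin{align}\label{eq:centroid}
\E[X\mid Y]=Y,\qquad D\le\theta .
\end{align}
Since $p>0$ and $-\ln$ is strictly convex, the minimizer in
\eqref{eq:var} is unique for our signals.

\section{Classification Gain}\label{sec:gain}

A \emph{classification scheme} consists of a discrete label $Z$, drawn
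with memberships $a_j(x)=\PP(Z=j\mid X=x)$, and a distortion $D_j$ for
each class. Let $q_j=\PP(Z=j)$, and let $\Sigma_j$ be the covariance of
$X$ given $Z=j$. Class $j$ is encoded at the rate $R_G(\Sigma_j,D_j)$,
where $R_G$ is the Gaussian rate-distortion function. A Gaussian
codebook achieves this rate whether or not the class is Gaussian
\cite{lapidoth97}. The distortion of the scheme is $\sum_jq_jD_j$.

There are two ways to pay for the labels, which lead to the rates
\begin{align}
\mbox{(Entropy-coded)}\qquad & H(Z)+\sum_jq_jR_G(\Sigma_j,D_j),
\label{eq:hard}\\
\mbox{(Relaxed)}\qquad & I(X;Z)+\sum_jq_jR_G(\Sigma_j,D_j).
\label{eq:soft}
\end{align}
At high rate, minimizing \eqref{eq:hard} is the same as maximizing the
classification gain of \cite{ma08}. The rate \eqref{eq:soft} makes use
of the freedom in random rounding. Any typical rounding of the
memberships will do, and by the covering lemma the encoder can find one
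in a fixed list of $e^{NI(X;Z)+o(N)}$ label sequences. This is the
accounting of \cite{wang26}. For deterministic memberships the two rates
agree.

Let $R_K(D)$ be the infimum of \eqref{eq:soft} over schemes with at most
$K$ classes and distortion at most $D$. Let $\Rent(D)$ be the infimum of
\eqref{eq:hard} over schemes with distortion at most $D$ and any
countable number of classes. We call a Gaussian density
\emph{admissible} at level $\theta$ if its covariance is at least
$\theta I$.

\begin{lemma}\label{lem:cost}
The infimum of the costs of relaxed schemes with at most $K$ classes
equals the infimum of $\E[-\ln F(X)]$ over mixtures
$F=\sum_{j\le K}q_j\psi_j$ of admissible Gaussians. The cost of any
entropy-coded scheme is at least $\E[-\ln\max_jq_j\psi_j(X)]$ for some
admissible Gaussians $\psi_j$.
\end{lemma}
\begin{proof}
By reverse water-filling, the least cost of the Gaussian coder for class
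$j$ is $\E[-\ln\psi_j(X)\mid Z=j]$. Here $\psi_j$ has the mean of the
class, and its covariance is $\Sigma_j$ with all eigenvalues below
$\theta$ raised to $\theta$. No other admissible Gaussian gives a
smaller value. Indeed, the value depends only on the first two moments,
so we may apply \eqref{eq:var} to a Gaussian source with these moments.

The entropy-coded cost is thus at least $\E[-\ln q_Z\psi_Z(X)]$, which
proves the second claim. For the first claim, note as in \cite{neal98}
that
\[
I(X;Z)+\E[-\ln\psi_Z(X)]=\min_q\E\ln\frac{a_Z(X)}{q_Z\psi_Z(X)} .
\]
For fixed $q$ and $\psi$, the last expectation is minimized by
$a_j=q_j\psi_j/F$, with value $\E[-\ln F(X)]$.
\end{proof}

Every such $F$ has the form $\nu*\phi_\theta$. Hence $R_K\ge R$ and
$\Rent\ge R$.

\section{Classification Algorithm}\label{sec:alg}

Lemma~\ref{lem:cost} leads to Algorithm~\ref{alg:main}. The classes of
the coder need not be the classes that generated the signal. The next
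section determines how large $K$ has to be.

\begin{algorithm}
\caption{The relaxed classification coder}\label{alg:main}
\begin{algorithmic}
\Procedure{classify and encode}{$x_1,\ldots,x_N,p,\theta,K$}
\State minimize $\E[-\ln F(X)]$ over admissible mixtures
$F=\sum_{j\le K}q_j\psi_j$
\For{$n\gets1,N$}
\State compute the memberships $a_j(x_n)=q_j\psi_j(x_n)/F(x_n)$
\EndFor
\State find a typical rounding $z_1,\ldots,z_N$ in the shared list, and
send its index
\State encode each class by reverse water-filling at level $\theta$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}

In all proofs of this section, we rescale the signal so that $\theta=1$.

\subsection{Exact optimality for scalar signals}

We say that a signed measure on $\RR$ has at most $s$ \emph{sign
changes} if $\RR$ can be split into at most $s+1$ intervals, on each of
which the measure has one sign. Single points count as intervals. For a
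continuous function, this means that its nonzero values alternate in
sign at most $s$ times.

\begin{lemma}[Variation diminishing property {\cite[Ch.~5]{karlin68}}]
\label{lem:vd}
If $\rho$ has at most $s$ sign changes and $|\rho|*\phi_v$ is finite
everywhere, then $\rho*\phi_v$ has at most $s$ sign changes.
\end{lemma}

The next lemma uses an induction on the variances, which is borrowed
from \cite{kalai10}. The important point for us is that $\nu$ is
arbitrary and does not enter the count.

\begin{lemma}\label{lem:signs}
Let $d=1$ and $\sigma_{\max}^2\le1$. For every probability measure $\nu$
and every $t>0$, the function $p-t\,\nu*\phi$ has at most $2J$ sign
changes.
\end{lemma}
\begin{proof}
Order the classes so that
$1=\sigma_0^2\ge\sigma_1^2\ge\cdots\ge\sigma_J^2$, and read $\phi_0$ as
the unit mass at zero. Define
\[
\rho_0=-t\nu,\qquad
\rho_i=\rho_{i-1}*\phi_{\sigma_{i-1}^2-\sigma_i^2}+p_i\delta_{\mu_i}.
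\]
The measure $\rho_0$ has no sign change. A convolution adds none, and an
atom adds at most two. Finally,
$\rho_J*\phi_{\sigma_J^2}=p-t\,\nu*\phi$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $d=1$, and let $\theta$ be a water level of $D\in(0,D_{\max})$.
\begin{enumerate}
\item[(a)] If $\theta\le\sigma_{\min}^2$, then $R_J(D)=R(D)$
\emph{\cite{wang26}}.
\item[(b)] If $\theta\ge\sigma_{\max}^2$, then the optimal reproduction
takes at most $J$ values, and $R_J(D)=R(D)$.
\item[(c)] If $\sigma_{\min}^2<\theta<\sigma_{\max}^2$, then
$R_K(D)>R(D)$ for every finite $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here $p=\nu*\phi$ with $\nu=\sum_ip_iN(\mu_i,\sigma_i^2-1)$. This
$\nu$ is the minimizer, so $M=1$ and $D=1$. Let $Z$ be the true label,
and take all $D_j=D$. Then \eqref{eq:soft} equals
$h(X)-\frac12\ln(2\pi eD)$, which is the Shannon lower bound. If all
variances equal $1$, this also proves (b).

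From now on, let $\sigma_{\min}^2<1$. We first recall why the
reproduction is discrete \cite{rose94}. If $m\equiv1$, then $M=1$ by
uniqueness of Laplace transforms, so that
$|\hat p(\omega)|\le e^{-\omega^2/2}$. But
\[
e^{\sigma_{\min}^2\omega^2/2}\hat p(\omega)
=\sum_{i:\,\sigma_i=\sigma_{\min}}p_ie^{{\rm i}\omega\mu_i}+o(1)
\]
does not tend to zero as $\omega\to\infty$. Therefore the analytic
function $m-1$ is not identically zero. Its zeros, which include the
support of $\nu$, are isolated.

(b) Suppose that the support contains $J+1$ points. We can choose
\[
z_0<y_1<z_1<\cdots<y_{J+1}<z_{J+1},\qquad m(y_i)=1,\quad m(z_i)<1 .
\]
Take $t$ with $\max_im(z_i)<t<1$. Then $m-t$ has at least $2J+2$ sign
changes. On the other hand, $M-t=(p-tf)/f$ has at most $2J$ sign changes
by Lemma~\ref{lem:signs}, and $m-t=(M-t)*\phi$. This contradicts
Lemma~\ref{lem:vd}. So the optimal $Y$ takes at most $J$ values. The
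scheme with $Z=Y$ and no further encoding of the classes has rate $R(D)$
and distortion $D$, by \eqref{eq:centroid}.

(c) Suppose that $R_K(D)=R(D)$. By Lemma~\ref{lem:cost}, there are
admissible mixtures $F_n$ of $K$ Gaussians with
$\E[-\ln F_n(X)]\to L_1$. Along a subsequence, each weighted component
converges pointwise to a weighted admissible Gaussian or to zero. Since
$-\ln F_n\ge0$, Fatou's lemma gives $\E[-\ln F(X)]\le L_1$ for the limit
$F$. The mass of $F$ must be one, as normalizing it would otherwise
contradict \eqref{eq:var}. Thus the minimizer $\nu$ is a finite mixture
of Gaussians and point masses. Its support has only isolated points, so
it is finite.

It follows that $f(x)\le e^{B|x|}\phi(x)$ for some $B$. Fix
$1<v<\sigma_{\max}^2$. Then $\phi M\ge b\,\phi_v$ for some $b>0$, and
\[
m(y)=e^{-y^2/2}\int e^{xy}\phi(x)M(x)\,dx\ge b\,e^{(v-1)y^2/2}.
\]
This contradicts $m\le1$.
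\end{proof}

\begin{corollary}\label{cor:equal}
For $d=1$, we have $R_J(D)=R(D)$ whenever $0<D\le\sigma_{\min}^2$ or
$D\ge\sigma_{\max}^2$. If the class variances are equal, this holds for
all $D>0$.
\end{corollary}
\begin{proof}
For $D\le\sigma_{\min}^2$, the scheme in (a) meets the Shannon lower
bound. For $\sigma_{\max}^2\le D<D_{\max}$, use (b) and
\eqref{eq:centroid}. For $D\ge D_{\max}$, both sides are zero.
\end{proof}

\begin{remark}
In case (b), the first step of Algorithm~\ref{alg:main} with $K=J$ is
equivalent to the convex problem \eqref{eq:var}. The constraint on the
number of classes is satisfied automatically.
\end{remark}

\subsection{Scalar signals at every rate}

In case (c), the optimal reproduction is discrete even where a very wide
class dominates the signal. The number of its relevant points is not
bounded in terms of $J$. We show that $f$ is nevertheless almost equal
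to $p$ away from the narrow classes. There, a few wide Gaussians can
replace the reproduction points.

For a function $g$ on $\RR$, let
\[
\|g\|_*=\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|g| .
\]
We have $\|g\|_1\le\|g\|_*$, and $\|g\|_*\le\|g\|_1+\|g'\|_1$ for smooth
$g$. In particular, $\|\rho*\phi\|_*$ is at most twice the total
variation of $\rho$. If $M\ge0$ and $M*\phi\le1$, then $M$ has mass at
most $1/\phi(1/2)<3$ on any unit interval, and so
\begin{align}\label{eq:amalgam}
\int|g|M\le3\|g\|_* .
\end{align}
Let $\Lambda$ be a sufficiently large integer. We write
$\overline g(x)$ for the average of $g$ over
$[x-1/\Lambda,x+1/\Lambda]$. A quantity is called \emph{negligible} if
it is at most $CJ^Ce^{-c\Lambda}$.

\begin{lemma}\label{lem:comm}
Let $\eta$ be a signed measure of total variation at most $2$. Let
$\chi$ be bounded, with $|\chi^{(k)}|\le\Lambda^{-6k}$ for
$1\le k\le\Lambda$. Then
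\begin{align}
|(\chi\eta)*\phi-\chi\cdot(\eta*\phi)|
\le C\Lambda^{-1}\,\overline{|\eta*\phi|}+C\Lambda^{-\Lambda}.
\end{align}
\end{lemma}
\begin{proof}
Fix $x$, and put $b_k=\int(y-x)^k\phi(y-x)\,\eta(dy)$. Since
$|z|^k\phi(z)\le k!$, we have $|b_k|\le2k!$. By Taylor's formula for
$\chi$, the left side at $x$ is at most
\begin{align}\label{eq:taylor}
\sum_{1\le k<\Lambda}\Lambda^{-6k}|b_k|+2\Lambda^{-6\Lambda}.
\end{align}
Next, $e^{t^2/2}(\eta*\phi)(x+t)=\sum_kb_kt^k/k!$. On
$|t|\le1/\Lambda$, this series is within $4\Lambda^{-\Lambda}$ of the
polynomial $Q(t)=\sum_{k<\Lambda}b_kt^k/k!$. On that interval, Markov's
inequality for polynomials gives $\sup|Q'|\le\Lambda^3\sup|Q|$, and
likewise for the higher derivatives. It also implies that $\sup|Q|$ is
at most $8\Lambda^2$ times the average of $|Q|$. Therefore
\[
|b_k|=|Q^{(k)}(0)|\le
8\Lambda^{3k+2}\left(2\,\overline{|\eta*\phi|}(x)
+4\Lambda^{-\Lambda}\right),\qquad k<\Lambda .
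\]
Insert this in \eqref{eq:taylor}.
\end{proof}

Call a class \emph{narrow} if $\sigma_i^2<1$, and \emph{wide} otherwise.
Assume that there is a narrow class. Let $\Delta(x)$ be the distance
from $x$ to the nearest mean of a narrow class, and put
\[
\nu_0=\sum_{i\ {\rm wide}}p_iN(\mu_i,\sigma_i^2-1).
\]
As before, $\nu$, $f$, $M$ and $m$ belong to the minimizer in
\eqref{eq:var}.

\begin{lemma}\label{lem:local}
There are $\Delta_0\le C\Lambda^8$ and a function $\chi:\RR\to[0,1]$,
equal to $1$ on $\{\Delta\ge\Delta_0\}$, such that
\[
\left\|\big((1-\chi)\nu+\chi\nu_0\big)*\phi
-\big((1-\chi)f+\chi p\big)\right\|_*
\]
is negligible.
\end{lemma}
\begin{proof}
The proof is an energy iteration of the kind used in elliptic
regularity. Let $\ell=(\Lambda+1)\Lambda^6$. For $1\le j\le\Lambda+1$,
let $\chi_j$ be the indicator of $\{\Delta>3j\ell\}$, convolved
$\Lambda+1$ times with the uniform density on $[-\Lambda^6,\Lambda^6]$.
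Then $\chi_j$ satisfies the hypothesis of Lemma~\ref{lem:comm}. It
vanishes where $\Delta\le(3j-1)\ell$, and equals $1$ where
$\Delta>(3j+1)\ell$. Define
\[
\eta=\nu_0-\nu,\qquad u=p-f,\qquad r_j=(\chi_j\eta)*\phi-\chi_ju,
\qquad B_j=\{|\Delta-3j\ell|\le3\ell/2\}.
\]
We shall show that $\|r_{\Lambda+1}\|_*$ is negligible. This is the
claim, with $\chi=\chi_{\Lambda+1}$ and $\Delta_0=(3\Lambda+5)\ell$.

The function $u-\eta*\phi$ is the sum of $p_iP_i$ over the narrow
classes. On $\{\Delta\ge\ell\}$, we have $P_i(x)\le\phi(x-\mu_i)$ for
these classes, so the restriction of the sum to this set has negligible
norm $\|\cdot\|_*$. If $x\notin B_j$, then $\chi_j$ is constant within
distance $\ell/2$ of $x$. In this case
\[
|(\chi_j\eta)*\phi-\chi_j\cdot(\eta*\phi)|(x)
\le\int_{|y-x|\ge\ell/2}\phi(x-y)\,|\eta|(dy),
\]
which also has negligible norm. The set $B_j$ meets at most
$CJ\Lambda^8$ intervals $[k,k+1]$, and there we use
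Lemma~\ref{lem:comm}. Altogether,
\begin{align}\label{eq:rj}
|r_j|\le C\Lambda^{-1}\,\overline{|u|}\,1_{B_j}+n_j,
\qquad\|n_j\|_*\mbox{ negligible}.
\end{align}

Consider the energies $E_j=\int\chi_ju^2/f$. We have $u^2/f\le pM+f$ and
$\|\chi_jp\|_*\le2$, so $E_j\le7$ by \eqref{eq:amalgam}. The optimality
condition \eqref{eq:kkt} gives
\[
\int(M-1)\,\big((\chi_j\eta)*\phi\big)=\int(m-1)\chi_j\,d\eta
=\int(m-1)\chi_j\,d\nu_0\le0 .
\]
Since $M-1=u/f$, it follows from \eqref{eq:amalgam} and \eqref{eq:rj}
that
\begin{align}\label{eq:energy}
E_j\le\int|M-1|\,|r_j|
\le C\Lambda^{-1}\int_{B_j}|M-1|\,\overline{|u|}+4\|n_j\|_* .
\end{align}

To estimate the last integral, we need to know that $f$ varies slowly.
Jensen's inequality for the probability measure
$\phi(x-y)\nu(dy)/f(x)$ gives $\exp((f'/f)^2/2)\le1/f$, as in
\cite{jiang09}. Thus $\sqrt{2\ln(1/f)}$ is $1$-Lipschitz. So if
$f(x)\ge e^{-\Lambda}$ and $|x'-x|\le1/\Lambda$, then
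$|\ln f(x')-\ln f(x)|\le1$. At points where $f\ge e^{-\Lambda}$, we
obtain
\[
|M-1|\,\overline{|u|}
\le\frac12\left(u^2/f+e\,\overline{u^2/f}\right).
\]
At the other points, $f\le e^{1-\Lambda}$ on the whole averaging window,
and so
\[
\overline{|u|}\le e^{1-\Lambda}(\overline M+1)\le C\Lambda e^{-\Lambda}.
\]
By \eqref{eq:amalgam}, these points contribute a negligible amount to
\eqref{eq:energy}.

For $j\ge2$, we have $\chi_{j-1}=1$ within distance $1$ of $B_j$. Hence
$E_j$ is at most $C\Lambda^{-1}E_{j-1}$ plus a negligible term. Since
$C\Lambda^{-1}\le1/2$, iteration shows that $E_\Lambda$ is negligible.
Finally $f\le1$, so that $(\overline{|u|})^2\le\Lambda E_\Lambda$ on
$B_{\Lambda+1}$. Now \eqref{eq:rj} shows that $\|r_{\Lambda+1}\|_*$ is
negligible.
\end{proof}

\begin{lemma}\label{lem:sparse}
With $\chi$ as in Lemma~\ref{lem:local}, there is a nonnegative
combination $g$ of at most $CJ\Lambda^9$ admissible Gaussians such that
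$\|g-((1-\chi)\nu+\chi\nu_0)*\phi\|_*$ is negligible.
\end{lemma}
\begin{proof}
Call $N(y,s^2)$ \emph{clear} if $\Delta(y)\ge\Delta_0+\Lambda s$ or
$s>e^\Lambda$. A clear Gaussian gives negligible mass to
$\{\Delta<\Delta_0\}$. Multiplying it by $\chi$ therefore changes it
negligibly in total variation.

For each wide class, start from $(y,s)=(\mu_i,\sqrt{\sigma_i^2-1})$.
While $s>0$ and $N(y,s^2)$ is not clear, take the following step. Let
$s'$ be the largest element of $\{0,1,2,4,8,\ldots\}$ smaller than $s$,
add an independent $N(0,s^2-s'^2)$ variable to $y$, and replace $s$ by
$s'$. The initial Gaussian is the average of the terminal ones. There
are at most $C\Lambda$ steps. Except with negligible probability, each
increment is at most $\Lambda$ times the value of $s$ before the step.
On this event, every state reached after a step satisfies
\begin{align}\label{eq:zone}
\Delta(y)\le\Delta_0+4\Lambda\tilde s,\qquad\tilde s=\max(s,1).
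\end{align}

Thus, up to negligible total variation, $(1-\chi)\nu+\chi\nu_0$ is a sum
of two parts. The first part has at most $J$ weighted Gaussians or point
masses, from the classes that take no step. The second part is
$\sum_s\rho_s*N(0,s^2)$, where $s\le e^\Lambda$ runs through
$0,1,2,4,\ldots$. The measures $\rho_s$ are nonnegative, have total mass
at most $2$, and are supported where \eqref{eq:zone} holds. The measure
$\rho_0$ contains $(1-\chi)\nu$ and the terminal point masses multiplied
by $\chi$.

We finish by moment matching, as in \cite{ghosal01}. Cover the support
of $\rho_s$ by $CJ(\Delta_0/\tilde s+\Lambda)$ disjoint intervals of
length $\tilde s$. By Carath\'eodory's theorem, the part of $\rho_s$ on
each interval can be replaced by at most $\Lambda$ atoms in the
interval, with the same moments of degree less than $\Lambda$. The
kernel to be applied is $\phi_v$ with $v=1+s^2\ge\tilde s^2$, and
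$\|\phi_v^{(k)}\|_1\le\sqrt{k!}\,v^{-k/2}$. By Taylor's formula, the
error in $\|\cdot\|_*$ per unit of mass is at most
\[
\frac{2\tilde s^\Lambda}{\Lambda!}
\left(\|\phi_v^{(\Lambda)}\|_1+\|\phi_v^{(\Lambda+1)}\|_1\right)
\le4\sqrt{\frac{\Lambda+1}{\Lambda!}},
\]
which is negligible. The number of Gaussians is at most
$J+CJ\Lambda\sum_s(\Delta_0/\tilde s+\Lambda)\le CJ\Lambda^9$.
\end{proof}

\begin{theorem}\label{thm:approx}
There is an absolute constant $C$ with the following property. For every
scalar signal with $J$ classes, every $D>0$ and every
$0<\epsilon\le1/2$,
\begin{align}
R_K(D)\le R(D)+\epsilon\qquad\mbox{whenever }K\ge CJ\ln^9(J/\epsilon).
\end{align}
\end{theorem}
\begin{proof}
We first construct, at any level, an admissible mixture of cost at most
$L_\theta+\epsilon$. Rescale to $\theta=1$. If there is no narrow class,
then $p$ itself will do. Otherwise, for positive functions $g$, put
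\[
\Phi(g)=\E[-\ln g(X)]+\int g-1 .
\]
Normalizing $g$ to have mass one does not increase $\Phi$. Let
$g^*=(1-\chi)f+\chi p$. For each $x$, the convex function $t-p(x)\ln t$
is smallest at $t=p(x)$, and $g^*(x)$ lies between $f(x)$ and $p(x)$.
Therefore $\Phi(g^*)\le\Phi(f)=L_1$.

Take $\Lambda=\lceil C\ln(J/\epsilon)\rceil$ with $C$ large. By
Lemmas~\ref{lem:local} and~\ref{lem:sparse}, there is a nonnegative
combination $g$ of $CJ\Lambda^9$ admissible Gaussians with
$\|g-g^*\|_*\le\epsilon^2/(16J)$.

To control the logarithm where $g$ is small, let $\tilde P_i$ be the
density of $N(\mu_i,\max(\sigma_i^2,1))$, and let
$\tilde p=\sum_ip_i\tilde P_i$. Then
$p/\tilde p\le\sum_iP_i/\tilde P_i$. The convolution of $P_i/\tilde P_i$
with $\phi$ equals $1$ for a wide class, and equals
$\exp(-(1-\sigma_i^2)(y-\mu_i)^2/2)$ for a narrow class. So
\eqref{eq:amalgam} applies to each term, and
\[
\E\ln\frac{g^*}{g+\epsilon\tilde p/2}
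\le\frac2\epsilon\int|g^*-g|\,\frac p{\tilde p}
\le\frac{6J}\epsilon\|g^*-g\|_* .
\]
Consequently,
\[
\Phi(g+\epsilon\tilde p/2)
\le L_1+\epsilon/2+(1+6J/\epsilon)\|g-g^*\|_*\le L_1+\epsilon .
\]
After normalization, this is the required mixture. It has at most
$K_0=CJ\Lambda^9$ components.

It remains to fix the distortion. Let $\check R$ be the lower convex
envelope of $R_{K_0}$. If $\check R(D)>0$, then $\check R$ has a
supporting slope $-1/(2\theta)<0$ at $D$. By Lemma~\ref{lem:cost}, the
cost of $(\check R(D),D)$ at this level is at most $L_\theta+\epsilon$.
Hence $\check R(D)\le R(D)+\epsilon$. Choosing between two schemes by a
coin independent of $X$ averages their distortions and their rates
\eqref{eq:soft}. Therefore $R_{2K_0}\le\check R$.
\end{proof}

\subsection{Vector signals}

We now show that Theorem~\ref{thm:approx} has no dimension-free version.
The idea is to let the energy of a long block carry information about a
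coordinate below the water level. An optimal decoder reconstructs the
block, measures its energy, and so estimates that coordinate for free.
In a Gaussian class, the estimate is an affine function of the block.
The label would have to specify the energy, but a Gaussian model cannot
concentrate the energy without shrinking in a fixed fraction of all
directions.

Let $n\ge1$, and let $k$ be larger than an absolute constant. Let $S$ be
uniform on $\{-\frac12,\frac12\}^n$. Given $S$, let $W_1,\ldots,W_n$ be
independent vectors in $\RR^k$ with
\[
W_l\sim N\left(0,(1-2S_l/\sqrt k)^{-1}I\right),
\qquad W=(W_1,\ldots,W_n).
\]
Define
\[
T_l(w)=\frac{|w_l|^2}{2\sqrt k}
+\frac k4\ln\frac{1-k^{-1/2}}{1+k^{-1/2}},
\qquad\kappa=(1-1/k)^{k/4}.
\]
The density of $W_l$ given $S_l=\pm\frac12$ is
$\kappa\phi(w_l)e^{\pm T_l}$. So the density $\pi$ of $W$ and the
conditional mean $\hat s(w)=\E[S\mid W=w]$ are
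\begin{align}\label{eq:pi}
\pi(w)=\kappa^n\phi(w)\prod_l\cosh T_l,\qquad
\hat s_l(w)=\tfrac12\tanh T_l .
\end{align}
As $k\to\infty$, the conditional mean of $T_l$ tends to $\pm\frac12$,
and its conditional variance tends to $\frac12$. Thus $\E|T_l|\le1$, and
the set
\[
\cT=\left\{w:\textstyle\sum_l|T_l(w)|\le4n\right\}
\]
has probability at least $3/4$.

We compare each Gaussian class with the reference density
\[
f_0(s,w)=\pi(w)\,\phi(s-\hat s(w)).
\]
Let $\Psi$ be the set of nonsingular Gaussian densities in $(s,w)$ whose
conditional covariance of $s$ given $w$ is at least $I$. Each
$\psi\in\Psi$ can be written as
\[
\psi(s,w)=\gamma(w)\,\E_\xi\,\phi(s-Aw-\xi),
\]
where $\gamma$ is a Gaussian density with some covariance $\Gamma$, $A$
is a matrix, and $\xi$ is a possibly singular Gaussian vector. Given
$W$, the coordinates of $S$ are independent and lie in intervals of
length one. By Hoeffding's lemma,
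\[
\E\left[\frac{\phi(S-y)}{\phi(S-\hat s)}\,\Big|\,W\right]
=e^{-|y-\hat s|^2/2}\,
\E\left[e^{\langle y-\hat s,\,S-\hat s\rangle}\mid W\right]
\le e^{-\frac38|y-\hat s|^2}.
\]
Therefore
\begin{align}\label{eq:cond}
\E[\psi/f_0\mid W=w]\le\frac{\gamma(w)}{\pi(w)}\,
\E_\xi\,e^{-\frac38|Aw+\xi-\hat s(w)|^2}\le\frac{\gamma(w)}{\pi(w)} .
\end{align}
Here and below, functions inside an expectation are evaluated at
$(S,W)$.

\begin{definition}
A density $\psi\in\Psi$ is \emph{thin} if at least $nk/64$ eigenvalues
of $\Gamma$ are smaller than $1/2$. Otherwise it is \emph{thick}.
\end{definition}

We twice use the following fact, which follows by diagonalization. If
$Q$ is a real quadratic polynomial of a standard Gaussian vector, and
its Hessian has eigenvalues $\lambda_j$, then
\begin{align}\label{eq:cf}
|\E e^{{\rm i}Q}|\le\prod_j(1+\lambda_j^2)^{-1/4}.
\end{align}

\begin{lemma}\label{lem:ball}
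There is an absolute constant $r>0$ with the following property. Let
$W'$ be a Gaussian vector in $\RR^{nk}$ whose covariance $\Gamma'$ has
at most $nk/32$ eigenvalues smaller than $1/2$. For any set $\mathcal I$
of at least $n/4$ indices and any numbers $t_l$,
\[
\PP\big(|T_l(W')-t_l|\le r\mbox{ for all }l\in\mathcal I\big)\le e^{-5n}.
\]
\end{lemma}
\begin{proof}
Let $\zeta_l$, $l\in\mathcal I$, be independent $N(0,r^{-2})$ variables.
The probability is at most
\[
e^{n/2}\,\E\,e^{-\sum_{l\in\mathcal I}(T_l(W')-t_l)^2/(2r^2)}
\le e^{n/2}\,\E_\zeta
\left|\E_{W'}e^{{\rm i}\sum_{l\in\mathcal I}\zeta_lT_l(W')}\right| .
\]
Except with probability $2^n(100r)^{n/8}$, at least $n/8$ of the
$\zeta_l$ have absolute value at least $100$. Choose $r$ so that this
exceptional probability is at most $e^{-9n}$.

Outside the exceptional event, at least $n/16$ of these $\zeta_l$ have
the same sign, say positive. Intersect the span of their blocks with the
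span of the eigenvectors of $\Gamma'$ with eigenvalue at least $1/2$.
The intersection has dimension at least $nk/32$. Each $w$ in it equals
$\Gamma'^{1/2}z$ for a vector $z$ in the second span with
$|z|^2\le2|w|^2$. Write $W'=\E W'+\Gamma'^{1/2}G$ with $G$ standard
Gaussian. By the Courant--Fischer principle, the Hessian of
$\sum_l\zeta_lT_l(W')$ with respect to $G$ has at least $nk/32$
eigenvalues of size at least $50/\sqrt k$. For $k\ge2500$, the bound
\eqref{eq:cf} is at most $(1+2500/k)^{-nk/128}\le e^{-9n}$. The total is
at most $2e^{n/2-9n}\le e^{-5n}$.
\end{proof}

We may assume $r\le1$. Define the constants and the weight function
\begin{align}\label{eq:beta}
\rho=\frac r{4\cosh^28},\qquad\alpha=\frac{3\rho^2}{32},\qquad
\beta(w)=\exp\big(\alpha n(1_\cT(w)-\tfrac12)\big).
\end{align}
Note that $\alpha\le1$ and $\E\ln\beta\ge\alpha n/4$.

\begin{lemma}\label{lem:thick}
If $\psi$ is thick, then $\E[\beta\psi/f_0]\le e^{-2\alpha n/5}$.
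\end{lemma}
\begin{proof}
Let $W'$ have density $\gamma$ and be independent of $\xi$. By
\eqref{eq:cond}, it suffices to bound the mean of
$\beta(W')\exp(-\frac38|y-\hat s(W')|^2)$, where $y=AW'+\xi$. Condition
on $AW'$ and $\xi$. This fixes $y$, and changes the covariance of $W'$
by a matrix of rank at most $n$. So Lemma~\ref{lem:ball} applies when
$k\ge64$.

Let $\mathcal B$ be the event that $W'\in\cT$ and
$|y-\hat s(W')|^2\le\rho^2n/4$. On $\mathcal B$, at least $n/4$ indices
satisfy both $|T_l|\le8$ and $|y_l-\frac12\tanh T_l|\le\rho$. These two
conditions confine $T_l$ to an interval of length at most $r$,
determined by $y_l$. A union bound over the sets of indices gives
$\PP(\mathcal B)\le2^ne^{-5n}\le e^{-4n}$.

The quantity to be averaged is at most $e^{\alpha n/2}$ on $\mathcal B$,
and at most $e^{-\alpha n/2}$ elsewhere. Its mean is at most
\[
e^{-\alpha n/2}\big(1+(e^{\alpha n}-1)e^{-4n}\big)
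\le e^{-\alpha n/2}(1+\alpha n/20)\le e^{-2\alpha n/5}. \qedhere
\]
\end{proof}

A thin class has two defects. It covers an exponentially small part of
the signal. Also, its likelihood ratio fluctuates widely, which is known
to make deterministic descriptions costly \cite{li18,sriramu24}.

\begin{lemma}\label{lem:thin}
If $\psi$ is thin, then
\begin{align}
\E\sqrt{\psi/f_0}&\le2^{n/2}(24/25)^{nk/256},\label{eq:bhat}\\
\PP(\psi/f_0\ge t,\ W\in\cT)&\le\delta/t\quad\mbox{for all }t>0,
\qquad\mbox{where }\delta=C2^n\sqrt{n/k}.\label{eq:weak}
\end{align}
\end{lemma}
\begin{proof}
Let $\pi_s$ be the density of $W$ given $S=s$. By \eqref{eq:cond} and
Jensen's inequality,
\[
\E\sqrt{\psi/f_0}\le\int\sqrt{\gamma\pi}
\le2^{n/2}\max_s\int\sqrt{\gamma\pi_s}.
\]
The last integral is at most
$\prod_j(4\lambda_j/(1+\lambda_j)^2)^{1/4}$, where the $\lambda_j$ are
the eigenvalues of $\Gamma$ relative to the covariance of $\pi_s$. That
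covariance is at least $\frac34I$, so at least $nk/64$ of the
$\lambda_j$ are at most $2/3$. This proves \eqref{eq:bhat}.

For fixed $s$, let $Q_s(w)=\ln\psi(s,w)-\ln\phi(w)$. In standard
coordinates for $\gamma$, this quadratic polynomial has Hessian at most
$\Gamma-I$. So at least $nk/64$ eigenvalues of the Hessian are smaller
than $-1/2$. By \eqref{eq:cf} and Fourier inversion, the density of
$Q_s$ under $\gamma$ is at most
\[
\int(1+\omega^2/4)^{-nk/256}\,d\omega\le C/\sqrt{nk}.
\]
On $\cT$, formula \eqref{eq:pi} shows that
$|\ln f_0(s,w)-\ln\phi(w)|\le Cn$ for all $s\in\{\pm\frac12\}^n$. Hence,
if $W\in\cT$ and $\ln(\psi/f_0)\in[v,v+1)$, then $|Q_s(W)-v|\le Cn$ for
one of the $2^n$ values of $s$.This last event depends only on $W$. By \eqref{eq:cond}, the expectation
of $\psi/f_0$ over it is at most its probability under $\gamma$, which
is at most $C2^n\sqrt{n/k}$. Multiply by $e^{-v}$, and sum over
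$v=\ln t,\,\ln t+1,\ldots$ to get \eqref{eq:weak}.
\end{proof}

\begin{theorem}\label{thm:vector}
There are absolute constants $c>0$ and $k_0$ with the following
property. For all $n\ge1$ and $k\ge k_0$, there are a mixture of $J=2^n$
equiprobable Gaussians with nonsingular diagonal covariances in
dimension $d=n(k+1)$, and a distortion $D>0$, such that
\begin{align}
R_K(D)&\ge R(D)+c\ln J\qquad\mbox{for all }K\le e^{cd},\label{eq:lowK}\\
\Rent(D)&\ge R(D)+c\ln J\qquad\mbox{if }k\ge k_0J^4 .\label{eq:lowH}
\end{align}
\end{theorem}
\begin{proof}
Let $\psi_j\in\Psi$, and let $(q_j)$ be a probability vector. We claim
that
\begin{align}\label{eq:claim}
\E\sqrt{\beta F/f_0}\le1
\end{align}
in the following two cases.

In the first case, $F=\sum_{j\le K}q_j\psi_j$ with $K\le e^{cd}$.
Separate the thin terms by subadditivity of the square root, and apply
Jensen's inequality to the sum of the thick terms. By
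Lemma~\ref{lem:thick} and \eqref{eq:bhat}, the left side of
\eqref{eq:claim} is at most
\[
e^{-\alpha n/5}+e^{\alpha n/4}\sqrt K\,2^{n/2}(24/25)^{nk/256}.
\]
This is at most $1$ for all $n\ge1$, if $c$ is small and $k_0$ is large.

In the second case, $F=\max_jq_j\psi_j$ and $k\ge k_0J^4$. For any event
$\mathcal A$ and any $\psi\in\Psi$, we have
\begin{align}\label{eq:event}
\E\left[\sqrt{\beta\psi/f_0}\,1_{\mathcal A}\right]
\le\sqrt{\PP(\mathcal A)}.
\end{align}
For thick $\psi$, this follows from Lemma~\ref{lem:thick} and the
Cauchy--Schwarz inequality. For thin $\psi$, the part with $W\notin\cT$
is at most $e^{-\alpha n/4}\sqrt{\PP(\mathcal A)}$, because
$\E[\psi/f_0]\le1$. By \eqref{eq:weak}, the other part is at most
\[
e^{\alpha n/4}\int_0^\infty\min\{\PP(\mathcal A),\delta/t^2\}\,dt
=2e^{\alpha n/4}\sqrt{\delta\,\PP(\mathcal A)}.
\]
Here
$e^{\alpha n/2}\delta\le C\sqrt{n/k_0}\,(\sqrt e/2)^n\le C/\sqrt{k_0}$,
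so \eqref{eq:event} holds when $k_0$ is large. Let $\mathcal A_j$ be the
event that $j$ is the first index attaining the maximum in $F$. The left
side of \eqref{eq:claim} is then at most
$\sum_j\sqrt{q_j\PP(\mathcal A_j)}\le1$.

In both cases, Jensen's inequality turns \eqref{eq:claim} into
\begin{align}\label{eq:gap}
\E[-\ln F]\ge\E[-\ln f_0]+\alpha n/4 .
\end{align}

We now define the signal. Let $X=(S+\tau G,\sigma W)$, where $G$ is an
independent standard Gaussian vector in $\RR^n$, $\tau^2=\alpha/8$, and
$\sigma$ is large. Put $L^0=\E[-\ln f_0]+nk\ln\sigma$. If $\psi$ is
admissible at level $1$, then for each fixed value of $G$, the density
$\sigma^{nk}\psi(s+\tau G,\sigma w)$ belongs to $\Psi$. By
Lemma~\ref{lem:cost} and \eqref{eq:gap}, every scheme covered by the
theorem has cost at least $L^0+\alpha n/4$.

It remains to bound $L_1$. For large $\sigma$, all class covariances of
$\sigma W$ exceed $I$. We may therefore write $\sigma W=V+G'$, where
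$G'$ is standard Gaussian and independent of $V$. Generate $V$ from $W$
alone, and reproduce $X$ by $Y=(\hat s(V/\sigma),V)$. Then
\begin{align*}
I(X;Y)&=h(W)+nk\ln\sigma-\tfrac{nk}2\ln(2\pi e),\\
\E|X-Y|^2&=nk+n\tau^2+\E|S-\hat s(V/\sigma)|^2 .
\end{align*}
As $\sigma\to\infty$, we have $V/\sigma\to W$ in probability. Since
$\hat s$ is bounded and continuous, the cost of this channel tends to
$L^0+n\tau^2/2=L^0+\alpha n/16$. Fix $\sigma$ so large that
$L_1\le L^0+\alpha n/8$.

Let $D$ be a distortion at which $L_1$ is attained. At this $D$, every
scheme covered by the theorem has rate at least $R(D)+\alpha n/8$. Since
$n\ge\ln J$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:order}
For $J\ge2$, the supremum of $\Rent(D)-R(D)$, over all dimensions, all
mixtures of at most $J$ Gaussians and all $D>0$, lies between $c\ln J$
and $\ln J$. The same holds for $R_J(D)-R(D)$.
\end{corollary}
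\begin{proof}
For the lower bounds, take $n=\lfloor\log_2J\rfloor$. The upper bound is
that of \cite{park26}. Sending the true label costs at most $\ln J$. The
Gaussian coders then attain the conditional rate-distortion function,
which is at most $R(D)$.
\end{proof}

\begin{remark}
With $k$ fixed and large, \eqref{eq:lowK} shows that $J$-class coders
can lose a constant rate per coordinate. The loss in \eqref{eq:lowH}
cannot be seen at high rate. If $\theta$ is at most every class
eigenvalue, then $p$ is itself an admissible mixture. Applying the
strong functional representation lemma \cite{li18} to the posterior
label then gives an entropy-coded scheme with cost at most
$L_\theta+\ln(1+\ln J)+C$.
\end{remark}

\section{Examples}\label{sec:examples}

We first work out a symmetric two-class signal completely. Let $X$ be
the equal mixture of $N(a,\sigma^2)$ and $N(-a,\sigma^2)$, with $a>0$.
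For $D\le\sigma^2$, the Shannon lower bound is tight. The rest of the
curve is given by
\begin{align}\label{eq:binary}
D=a^2+\sigma^2-b(t)^2,\qquad R(D)=t\,b(t)-\E\ln\cosh(tX),
\qquad0<t<a/\sigma^2,
\end{align}
where $b(t)=\E[X\tanh(tX)]$.

To see this, let $\sigma^2<D<a^2+\sigma^2$. By Theorem~\ref{thm:exact}
and \eqref{eq:centroid}, the optimal $Y$ takes at most two values. It is
not constant, and it is symmetric by uniqueness, so $Y=\pm b$ with
$b>0$. By Lemma~\ref{lem:kkt}, the memberships are
$e^{\pm tx}/(2\cosh tx)$ with $t=b/\theta$. Then \eqref{eq:centroid}
gives $b=b(t)$, and \eqref{eq:binary} follows by computing
$\E(X-Y)^2$ and $I(X;Y)$. The function $b(t)$ increases from $0$ to $a$
on $[0,a/\sigma^2]$, so each $D$ determines one $t$.

The test signals of \cite{ma08} illustrate both sides of
Theorem~\ref{thm:exact}. The first has means $128$ and $16$, and both
variances are $16$. Two relaxed classes are optimal for it at every
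distortion.

The second has a common mean, and variances $25$ and $2500$. At any
level $\theta\ge2500$, a point mass at the mean satisfies
\eqref{eq:kkt}, which is sufficient for optimality by Jensen's
inequality. So every $D$ with $25<D<D_{\max}$ falls under case (c). For
these distortions no finite number of classes is exactly optimal, and
Theorem~\ref{thm:approx} bounds the number that is needed for a given
loss.

\section{Conclusion}\label{sec:conclusion}

We have compared classification coding of Gaussian mixtures with the
rate-distortion bound at all rates. For scalar samples and relaxed
labels, the compression principle of \cite{ma08} holds in a strong form.
The true number of classes is exactly optimal unless the water level
separates two class variances, and a polylogarithmic factor more is
always nearly optimal. For vector samples, a fixed fraction of the label
entropy can be lost, and adding entropy-coded classes does not recover
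it.

We have not determined the best exponent in Theorem~\ref{thm:approx} or
the best constant in Corollary~\ref{cor:order}. The constant given by
our proof is very small. The exact worst-case loss of entropy-coded
labels for scalar samples also remains open.

\begin{thebibliography}{99}
\bibitem{berger71} T.~Berger. \emph{Rate Distortion Theory}.
Prentice-Hall, 1971.
\bibitem{csiszar74} I.~Csisz\'ar. On an extremum problem of information
theory. \emph{Studia Sci. Math. Hungar.}, 9, 1974.
\bibitem{dytso20} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai. The
capacity achieving distribution for the amplitude constrained additive
Gaussian channel: An upper bound on the number of mass points.
\emph{IEEE Trans. Inform. Theory}, 66(4), 2020.
\bibitem{ghosal01} S.~Ghosal and A.~W. van der Vaart. Entropies and
rates of convergence for maximum likelihood and Bayes estimation for
mixtures of normal densities. \emph{Ann. Statist.}, 29(5), 2001.
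\bibitem{jiang09} W.~Jiang and C.-H. Zhang. General maximum likelihood
empirical Bayes estimation of normal means. \emph{Ann. Statist.},
37(4), 2009.
\bibitem{joshi97} R.~L. Joshi, H.~Jafarkhani, J.~H. Kasner, T.~R.
Fischer, N.~Farvardin, M.~W. Marcellin, and R.~H. Bamberger. Comparison
of different methods of classification in subband coding of images.
\emph{IEEE Trans. Image Processing}, 6(11), 1997.
\bibitem{kalai10} A.~T. Kalai, A.~Moitra, and G.~Valiant. Efficiently
learning mixtures of two Gaussians. In \emph{Proc. STOC}, 2010.
\bibitem{karlin68} S.~Karlin. \emph{Total Positivity}, volume~I.
Stanford University Press, 1968.
\bibitem{lapidoth97} A.~Lapidoth. On the role of mismatch in rate
distortion theory. \emph{IEEE Trans. Inform. Theory}, 43(1), 1997.
\bibitem{li18} C.~T. Li and A.~El Gamal. Strong functional
representation lemma and applications to coding theorems. \emph{IEEE
Trans. Inform. Theory}, 64(11), 2018.
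\bibitem{ma08} X.~Ma. Novel blind signal classification method based on
data compression. arXiv:0811.0210, 2008.
\bibitem{neal98} R.~M. Neal and G.~E. Hinton. A view of the EM algorithm
that justifies incremental, sparse, and other variants. In
\emph{Learning in Graphical Models}. Kluwer, 1998.
\bibitem{park26} B.~Park, C.~Park, Y.~Park, and N.~Lee. PrismQuant:
Rate-distortion-optimal vector quantization for Gaussian-mixture
sources. arXiv:2605.15507, 2026.
\bibitem{polyanskiy20} Y.~Polyanskiy and Y.~Wu. Self-regularizing
property of nonparametric maximum likelihood estimator in mixture
models. arXiv:2008.08244, 2020.
\bibitem{rose94} K.~Rose. A mapping approach to rate-distortion
computation and analysis. \emph{IEEE Trans. Inform. Theory}, 40(6),
1994.
\bibitem{sriramu24} S.~M. Sriramu and A.~B. Wagner. Optimal redundancy
in exact channel synthesis. arXiv:2401.16707, 2024.
\bibitem{wang26} W.~Wang and D.~G\"und\"uz. Rate-distortion theory of
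Gaussian mixtures via posterior label sampling. arXiv:2610.15549, 2026.
\bibitem{weidmann12} C.~Weidmann and M.~Vetterli. Rate distortion
behavior of sparse sources. \emph{IEEE Trans. Inform. Theory}, 58(8),
2012.
\end{thebibliography}

\end{document}
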